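# LOWER BOUNDS FOR POINTWISE SMOOTHNESS ESTIMATION OF A DENSITY WITH ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under suitable conditions, the Besov smoothness parameters $s_p^*$ of a density can be recovered from noisy data as lower limits of statistics. We determine how far this extends to pointwise smoothness, for bounded densities supported in $[0,1]$ and any known noise law. An estimator may take a lower or upper limit in the sample size, followed by ordinary limits in tuning parameters. The least pointwise Hölder exponent needs exactly one limit if the density is smooth off a known interior point, two if it is smooth off one unknown point, and three if two or finitely many singular points are allowed. With countably many, no Borel function of the infinite sample recovers it. These lower bounds persist when all $s_p^*$ are known. For prescribed parameters $s_p^*$ with $0<s_\infty^*<\infty$, we also characterize the possible multifractal spectra at finite exponents. It follows that no Borel procedure improves the Frisch–Parisi upper bound in the worst case.

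*Key words and phrases.* Smoothness parameter estimation, pseudo-consistency, additive noise, Hölder exponent, multifractal spectrum.

## 1. Introduction

The accuracy of a density estimator depends on the smoothness of the density, which is rarely known. Dziedziul and Ćmiel [9] found wavelet statistics whose lower limit is almost surely the Besov smoothness parameter $s_p^*$, and called them *pseudo-consistent*. Zhao and Zhuang [19] extended this to bounded, compactly supported densities observed with moderately ill-posed noise.

For a piecewise-smooth density whose $m$-th derivative jumps, $s_p^*=m+1/p$. With suitable wavelets the lower limit is then a limit ([4, 9], [19, Corollary 3.2]), so the method finds the order of the worst singularity. It is natural to ask whether this order can still be estimated when the singularities are few but have arbitrary shape. When they are numerous, one would like to estimate the multifractal spectrum, which governs the rates in [10].

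We answer both questions for bounded densities supported in $[0,1]$, independent observations and any known noise law. For the least pointwise Hölder exponent, the answer is as follows. Limits are counted as in Definition 2.1, where one limit means pseudo-consistency.

| The density is $C^\infty$ outside | Limits needed |
|---|---|
| one known interior point | exactly 1, and it cannot be an ordinary limit |
| one unknown point | exactly 2 |
| two points, or a finite set | exactly 3 |
| a countable compact set | no countable number suffices |

For the spectrum, we fix all the parameters $s_p^*$, with $0<s_\infty^*<\infty$. We then describe exactly which spectra occur at finite exponents, and how they can vary along a continuous family of densities.

The topological approach to almost sure inference comes from Donoho [8], Dembo and Peres [6], and Devroye and Lugosi [7]. Our Lemma 2.1 extends the idea of [6] to higher Borel classes. Coding trees by sums of bumps goes back to Mazurkiewicz's theorem that everywhere differentiability is not a Borel property ([16], [14, Section 33]); see [2, 18] for refinements. The possible exponent functions are described in [5]. Several classes of spectra, all Borel, are realized in [1, 3, 11, 12, 13], and the general prescription problem is surveyed in [17]. To our knowledge, the exact counts above and the characterization in Theorem 3.3 are new.

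The rest of this section fixes notation. Section 2 contains the lemmas and the construction used in all lower bounds. The main results are in Section 3.

Let $\mathbb N=\{1,2,\dots\}$ and $\mathcal N=\mathbb N^{\mathbb N}$. We write $\lesssim$ for an inequality up to a constant factor, and $\sim$ when it holds in both directions. Let $\mathcal F$ be the set of bounded densities on $\mathbb R$ that vanish outside $[0,1]$. We regard it as a subset of the compact space $\mathcal P$ of probability measures on $[0,1]$, with the weak topology. A *family* $(f_z)$ is a map from a Polish space into $\mathcal F$ that is continuous in $L^1$.

Let $\Delta_\delta^r$ be the $r$-th forward difference with step $\delta$. For $0<s<r$, a function $f\in L^p$ belongs to $B^s_{p,\infty}$ if $\|\Delta_\delta^rf\|_p\lesssim\delta^s$. Put
$$s_p^*(f):=\sup\{s:f\in B^s_{p,\infty}\},\qquad 1\le p\le\infty .$$

**Definition 1.1.** The *Hölder exponent* $h_f(x)$ is the supremum of all $t\ge0$ such that $|f-q|\lesssim|\cdot-x|^t$ almost everywhere near $x$ for some polynomial $q$. Set
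$$h^*(f):=\inf_xh_f(x),\qquad d_f(h):=\dim\{x:h_f(x)=h\}\quad(0<h<\infty).$$
Here $\dim$ is Hausdorff dimension, with $\dim\emptyset=-\infty$, and $d_f$ is the *spectrum*. The *singular support* $S(f)$ is the complement of the largest open set on which $f$ is $C^\infty$.

A *profile* is a function $\sigma:[1,\infty]\to(0,\infty)$ which, as a function of $1/p$, is concave with all chord slopes in $[0,1]$. By interpolation and embedding, $p\mapsto s_p^*(f)$ is a profile whenever $f\in\mathcal F$ and $0<s_\infty^*(f)<\infty$. Put $\eta(p):=p\sigma(p)$. The *Frisch–Parisi bound* is
$$L_\sigma(h):=\min\Big\{1,\ \inf_{1\le p<\infty,\ \eta(p)>1}\big(ph-\eta(p)+1\big)\Big\}\quad\text{for }h\ge\sigma(\infty),$$
and $L_\sigma(h):=-\infty$ for $h<\sigma(\infty)$.

**Lemma 1.1** ([12, 13]). *If $f\in B^s_{p,\infty}$ with $1\le p<\infty$ and $s>1/p$, then $d_f(h)\le1+p(h-s)$ for $h\ge s-1/p$.*

Since also $h_f\ge s_\infty^*(f)$, every density with profile $\sigma$ satisfies $d_f\le L_\sigma$.

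As usual, $\Sigma_1^0$ denotes the open sets, and $\Sigma^0_{k+1}$ the countable unions of complements of $\Sigma_k^0$ sets. The hierarchy continues through the countable ordinals. A set is *analytic* if it is empty or a continuous image of $\mathcal N$. Analytic sets include the Borel sets and are stable under projections, countable unions and countable intersections.

**Lemma 1.2** ([14, Sections 13, 14, 22, 23]).

(i) *The set $Q:=\{z\in\mathcal N:z(n)\to\infty\}$ is not $\Sigma_3^0$.*

(ii) *For each countable ordinal $\xi$, some Borel subset of $\mathcal N$ is not $\Sigma_\xi^0$. Some analytic subset of $\mathcal N$ is not Borel.*

(iii) *Every Borel subset of $\mathcal N$ is a one-to-one continuous image of a closed subset of $\mathcal N$.*

## 2. Estimation of pointwise smoothness

We observe $Y_i=X_i+\varepsilon_i$, where all $X_i,\varepsilon_i$ are independent, $X_i$ has density $f\in\mathcal F$, and $\varepsilon_i$ has a known law $\varphi$. This law is arbitrary and may be the point mass at zero. Let $P_f$ be the law of $(Y_i)_{i\ge1}$ on $\Omega=\mathbb R^{\mathbb N}$. A *statistic* is a $[0,\infty]$-valued Borel function of finitely many observations.

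**Definition 2.1.** A parameter $\theta:\mathcal G\to[0,\infty]$, where $\mathcal G\subset\mathcal F$, has an *estimator of order $k\ge1$* if there are statistics such that
$$\lim_{i_1\to\infty}\cdots\lim_{i_{k-1}\to\infty}\ \liminf_{n\to\infty}\ \widehat\theta_{i_1,\dots,i_{k-1},n}(Y_1,\dots,Y_n)=\theta(f)\qquad P_f\text{-a.s.}$$
for all $f\in\mathcal G$, or if the same holds with $\limsup$ in place of $\liminf$. An estimator of order one is *strongly consistent* if its limit exists almost surely.

**Lemma 2.1.** (i) *If $\theta$ has an estimator of order $k$, then at least one of the following holds:*

- (>) *$\{z:\theta(f_z)>t\}$ is $\Sigma^0_{k+1}$ for every family in $\mathcal G$ and every $t>0$;*
- (<) *$\{z:\theta(f_z)<t\}$ is $\Sigma^0_{k+1}$ for every family in $\mathcal G$ and every $t>0$.*

*A strongly consistent estimator gives both, with $k=1$.*

(ii) *Suppose that for every rational $t>0$, the set $\{\theta>t\}$ is the intersection of $\mathcal G$ with a $\Sigma^0_{k+1}$ subset of $\mathcal P$. Then $\theta$ has an estimator of order $k$. The same holds with the sets $\{\theta<t\}$.*

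(iii) *For every family and every Borel set $E\subset\Omega$, the function $z\mapsto P_{f_z}(E)$ is Borel.*

*Proof.* Let $\mathcal E_0$ be the Borel events that depend on finitely many observations. Let $\mathcal E_{k+1}$ consist of the countable unions of complements of members of $\mathcal E_k$. Similarly, let $\mathcal S_0=\mathcal I_0$ be the statistics, $\mathcal S_{k+1}$ the countable suprema of members of $\mathcal I_k$, and $\mathcal I_{k+1}$ the countable infima of members of $\mathcal S_k$.

Induction gives the following for $k\ge1$. The class $\mathcal E_k$ is stable under finite intersections and countable unions. The class $\mathcal S_k$ is stable under finite minima and countable suprema, and $\mathcal I_k=\{1/U:U\in\mathcal S_k\}$. Moreover, for $t>0$,
$$U\in\mathcal S_k\ \Rightarrow\ \{U>t\}\in\mathcal E_k,\qquad E\in\mathcal E_k\ \Rightarrow\ t1_E\in\mathcal S_k.\tag{1}$$

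If $E$ depends on the first $n$ observations, then $|P_f(E)-P_g(E)|\le n\|f-g\|_1$, so $P_{f_z}(E)$ is continuous in $z$. The monotone class theorem gives (iii). We also obtain
$$\{z:P_{f_z}(E)>c\}\in\Sigma^0_k\qquad(E\in\mathcal E_k,\ k\ge1).\tag{2}$$
Indeed, this set is open for $k=1$. For $k>1$, write $E$ as an increasing union of events $E_i$ with $E_i^c\in\mathcal E_{k-1}$. The set in (2) is the union of the sets $\{z:P_{f_z}(E_i^c)\le1-c'\}$ over $i$ and rational $c'>c$, and induction applies.

To prove (i), note that a lower limit of statistics belongs to $\mathcal S_2$ and an upper limit to $\mathcal I_2$. An upper limit of members of $\mathcal S_j$ belongs to $\mathcal I_{j+1}$, and a lower limit of members of $\mathcal I_j$ belongs to $\mathcal S_{j+1}$. Read the outer limits in Definition 2.1 alternately as upper and lower limits. This gives $U\in\mathcal S_{k+1}\cup\mathcal I_{k+1}$ with $U=\theta(f)$ almost surely for all $f\in\mathcal G$. Now (1) and (2), with $c=1/2$, give (>) or (<). A strongly consistent estimator is both a lower and an upper limit.

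We turn to (ii). The map $\mu\mapsto\mu*\varphi$ is continuous on $\mathcal P$. It is one-to-one, because $\widehat\mu$ is entire and $\widehat\varphi\ne0$ near zero. For closed $F\subset\mathcal P$, consider the event that, for all large $n$, the empirical law of $Y_1,\dots,Y_n$ is within Lévy distance $n^{-1/4}$ of the compact set $F*\varphi$. This event is in $\mathcal E_2$. By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, its probability is $1_F(f)$.

Taking countable unions and complements, we find for each $\Sigma^0_{k+1}$ set $B\subset\mathcal P$ an event in $\mathcal E_{k+1}$ of probability $1_B(f)$. Let $E_t$ be such an event for $\{\theta>t\}$. Then $U=\sup_t t1_{E_t}$, with $t$ positive and rational, belongs to $\mathcal S_{k+1}$ and equals $\theta(f)$ almost surely.

The outer $k-1$ suprema and infima defining $U$ become monotone limits after taking running maxima and minima. By passing to reciprocals when necessary, it remains to show that each $V\in\mathcal S_2$ is a lower limit of statistics.

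Write $V=\sup_it_i1_{F_i}$ with $F_i^c\in\mathcal E_1$. Then $F_i=\bigcap_nF_{i,n}$, where $F_{i,n}$ decreases in $n$, depends on the first $n$ observations, and $F_{i,0}=\Omega$. Say that $i$ *drops out* at time $n$ if the sample lies in $F_{i,n-1}\setminus F_{i,n}$. Let $i_n$ be the least $i\le n$ that drops out at time $n$, with $i_n=n$ if there is none. Set
$$V_n:=\max_{i\le i_n}t_i1_{F_{i,n}}.$$
Each index drops out at most once, so $i_n\to\infty$ and $\liminf V_n\ge V$. There are infinitely many $n$ such that $i_{n'}>i_n$ for all $n'>n$. For these $n$, no $i\le i_n$ drops out later, so $V_n\le V$. Thus $\liminf V_n=V$.

For the sets $\{\theta<t\}$, apply this result to $1/\theta$. □

We next describe local regularity in the weak topology. Fix $r\in\mathbb N$. For $\mu\in\mathcal P$, let $S_r(\mu)$ be the complement of the largest open set on which the distributional derivative $\mu^{(r)}$ is a locally bounded function. Then $S_r(f)\subset S(f)$, and $h_f\ge r$ outside $S_r(f)$.

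For $t>0$ and $M\in\mathbb N$, let $D_\mu(t,M)$ be the set of $x\in[0,1]$ for which some polynomial $q$, with degree and coefficients bounded by $M$, satisfies
$$\Big|\int g\,d\mu-\int gq\Big|\le M\int|g(y)|\,|y-x|^t\,dy\qquad\text{for all }g\in C_c((-1,2)).$$
For $f\in\mathcal F$ and $x\in[0,1]$ we have
$$h_f(x)>t\iff x\in D_f(t',M)\text{ for some rational }t'>t\text{ and some }M.\tag{3}$$

**Lemma 2.2.** *The set $\{(\mu,x):x\in D_\mu(t,M)\}$ is closed. For compact $I\subset\mathbb R$, the sets*
$$R(I):=\{\mu:S_r(\mu)\cap I=\emptyset\},\qquad G(I,t,M):=\{\mu:S_r(\mu)\cap I\cap D_\mu(t,M)=\emptyset\}$$
*are $\Sigma_2^0$ in $\mathcal P$.*

*Proof.* The first claim holds because $q$ ranges over a compact set. The set $R(I)$ is the union over $l\in\mathbb N$ of the closed sets on which $|\int g^{(r)}d\mu|\le l\|g\|_1$ for all test functions $g$ supported in the open $1/l$-neighborhood of $I$. Finally,
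$$G(I,t,M)=\bigcup_V\big(\{\mu:D_\mu(t,M)\subset V\}\cap R(I\setminus V)\big),$$
where $V$ runs over finite, possibly empty, unions of open rational intervals. The sets in braces are open by the first claim and compactness of $[0,1]$. □

We now construct the densities for the lower bounds. Fix a profile $\sigma$. A triple $(h,t,\lambda)$ with $0<h<\infty$, $0\le t\le1$ and $\lambda\ge1$ is *admissible* if
$$h+\frac{\lambda-t}{p}\ge\lambda\sigma(p)\qquad(1\le p\le\infty).\tag{4}$$
In particular, $h\ge\sigma(\infty)$. Suppose that every nonempty binary word $w$ carries a number $t_w\in[0,1]$, and that some words, called *labelled*, carry an admissible triple $(h_w,t_w,\lambda_w)$. We write $w\prec y$ if $w$ is a prefix of $y$, and $y|k$ for the prefix of length $k$.

Choose $0<\ell_0\le1/32$ and put $\ell_k:=\exp(-1/\ell_{k-1})$. Then $\ell_k\le\ell_{k-1}^2$, and
$$\sum_{k\ge1}2^k\ell_{k-1}^{-1}\ell_k^{\epsilon}<\infty\qquad\text{for every }\epsilon>0.\tag{5}$$
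The *zones* of an interval $J=[a_J,a_J+\ell]$ are
$$Z_0(J):=a_J+[\ell/4,3\ell/8],\qquad Z_1(J):=a_J+[\ell/2,5\ell/8].$$

Let $\mathcal J_\emptyset$ consist of one closed interval $J_\emptyset\subset(0,1)$ of length $\ell_0$. For a word $w=vi$ of length $k$ with last letter $i$, put $N_w:=\lceil\ell_{k-1}^2\ell_k^{-t_w}\rceil$. For each $J\in\mathcal J_v$, cut $Z_i(J)$ into $N_w$ equal cells and center a closed interval of length $\ell_k$ in each cell. These intervals form $\mathcal J_w$. They fit, and all intervals of one generation are disjoint, because $N_w\ell_k\le2\ell_{k-1}^2\le\ell_{k-1}/16$. Also,
$$\ell_{k-1}^2\ell_k^{-t_w}\le\#\mathcal J_w\le2\ell_{k-1}^{-1}\ell_k^{-t_w}.\tag{6}$$
For $y\in\{0,1\}^{\mathbb N}$, define $K_y:=\bigcap_k\bigcup_{J\in\mathcal J_{y|k}}J$.

Fix a nonzero $\psi\in C^\infty$ supported in $[0,1/8]$, with $|\psi|\le1$ and $\int\psi=0$. Fix also a $C^\infty$ density $f_0\in\mathcal F$ equal to $1$ on $J_\emptyset$. For a labelled word $w$ of length $k$ and a set $A$ of labelled words, put
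$$g_w(x):=\ell_k^{h_w}\sum_{J\in\mathcal J_w}\psi\Big(\frac{x-a_J}{\ell_k^{\lambda_w}}\Big),\qquad f_A:=f_0+\sum_{w\in A}g_w.$$
Let $A'$ be the set of $y\in\{0,1\}^{\mathbb N}$ all of whose prefixes have an extension in $A$.

**Lemma 2.3.** (i) *Each $f_A$ is a continuous density in $\mathcal F$. The map $A\mapsto f_A$ is continuous from the product topology to the uniform norm.*

(ii) *We have $s_p^*(f_A)\ge\sigma(p)$. If infinitely many words of $A$ have the label $(h,t,1)$, then $s_p^*(f_A)\le h+(1-t)/p$.*

(iii) *We have $S(f_A)\subset\bigcup_{y\in A'}K_y$. For $x\in K_y$,*
$$h_{f_A}(x)=\liminf_{k\to\infty,\ y|k\in A}h_{y|k},\tag{7}$$
*where the right side is $\infty$ if only finitely many prefixes of $y$ lie in $A$.*

(iv) *For nonempty $\Gamma\subset\{0,1\}^{\mathbb N}$, we have $\dim\bigcup_{y\in\Gamma}K_y=\sup_{y\in\Gamma}\liminf_kt_{y|k}$.*

*Proof.* (i) The bump of $J$ lies in the first eighth of $J$, and the descendants of $J$ lie in its zones. Hence all bumps have disjoint supports. They have integral zero, and those of generation $k$ are bounded by $\ell_k^{\sigma(\infty)}$. This proves (i).

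(ii) Let $0<s<\sigma(p)$ and take an integer $r>s$. Disjointness gives
$$\|g_w\|_p\sim\ell_k^{h_w}\big(\#\mathcal J_w\,\ell_k^{\lambda_w}\big)^{1/p},\qquad\|g_w^{(r)}\|_p\sim\ell_k^{-r\lambda_w}\|g_w\|_p.$$
Using $\|\Delta_\delta^rg\|_p\lesssim\min\{\|g\|_p,\delta^r\|g^{(r)}\|_p\}$ together with (4) and (6), we get
$$\sup_{\delta>0}\delta^{-s}\|\Delta_\delta^rg_w\|_p\lesssim\ell_k^{-s\lambda_w}\|g_w\|_p\lesssim\ell_{k-1}^{-1}\ell_k^{\sigma(p)-s}.$$
This is summable over all words by (5), so $f_A\in B^s_{p,\infty}$.

For any $r\ge1$, the function $\Psi_r:=\Delta^r_{1/(8r)}\psi$ is not identically zero on $[0,1/8]$, as one sees near the right end of the support of $\psi$. Let $w\in A$, $J\in\mathcal J_w$ and $\delta=\ell_k^{\lambda_w}/(8r)$. The first quarter of $J$ meets no other bump. Therefore
$$\Delta_\delta^rf_A(a_J+\ell_k^{\lambda_w}u)=\ell_k^{h_w}\Psi_r(u)\qquad(0\le u\le1/8).\tag{8}$$
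For the label $(h,t,1)$, (6) and (8) give $\|\Delta_\delta^rf_A\|_p\gtrsim\ell_{k-1}^2\ell_k^{h+(1-t)/p}$. Since $\ell_{k-1}=1/\log(1/\ell_k)$, the second claim follows.

(iii) Outside the compact set $\bigcup_yK_y$, the sum defining $f_A$ is locally finite. If $x\in K_y$ and $y\notin A'$, then $f_A=1$ near $x$. This proves the inclusion.

Now let $x\in K_y$, and let $H$ be the right side of (7). Suppose that $x'$ lies in the support of $g_w$, where $w\in A$ has length $k$. The positions of the zones give two cases:

- If $w\prec y$, then $|x'-x|\ge\ell_k/8$ and $|g_w(x')|\le\ell_k^{h_w}$.
- Otherwise $x$ and $x'$ lie in different zones of some generation at most $k-1$. Then $|x'-x|\ge\ell_{k-1}/8$, while $|g_w(x')|\le\exp(-\sigma(\infty)/\ell_{k-1})$.

Thus $|f_A(x')-1|\lesssim|x'-x|^\tau$ near $x$ for every $0<\tau<H$.

Conversely, suppose that $|f_A-q|\lesssim|\cdot-x|^\tau$ near $x$, and take $r>\deg q$. Apply (8) to the interval $J\in\mathcal J_{y|k}$ containing $x$. It gives $\ell_k^{h_{y|k}}\lesssim\ell_k^\tau$ for all large $k$ with $y|k\in A$. Hence $\tau\le H$.

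(iv) Suppose that $\tau$ exceeds the stated supremum. For every $k_0$, the union is covered by the intervals of the words of length at least $k_0$ with $t_w\le\tau$. By (5) and (6), the sum of the $(\tau+\epsilon)$-th powers of their lengths tends to zero as $k_0\to\infty$. This is the upper bound.

For the lower bound, note that $K_y\neq\emptyset$, and let $0<\tau<\liminf_kt_{y|k}$. Let $\mu$ be the probability measure on $K_y$ that gives the same mass $m_k$ to all intervals of $\mathcal J_{y|k}$. For large $k$ we have $m_k\le1/N_{y|k}\le\ell_k^\tau$. An interval $I$ with $\ell_k\le|I|<\ell_{k-1}$ meets at most two intervals of generation $k-1$. Within each, it meets at most $8N_{y|k}|I|/\ell_{k-1}+2$ intervals of $\mathcal J_{y|k}$. Hence
$$\mu(I)\lesssim m_{k-1}|I|/\ell_{k-1}+m_k\le2|I|^\tau .$$
The mass distribution principle gives $\dim K_y\ge\tau$. □

Most of our sets $A$ come from trees. A *tree* $T$ is a set of finite sequences of positive integers that is closed under taking prefixes. A *branch* is an element of $\mathcal N$ all of whose prefixes lie in $T$. We code finite and infinite sequences by
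$$e(u_1,u_2,\dots):=0^{u_1}1\,0^{u_2}1\cdots,$$
and put $A_T:=\{e(u):u\in T,\ u\neq\emptyset\}$. A binary sequence has infinitely many prefixes in $A_T$ exactly when it is $e(b)$ for a branch $b$. Moreover,
$$A_T'=\{e(b):b\text{ is a branch}\}\cup\{e(u)000\cdots:u\text{ has infinitely many children in }T\}.\tag{9}$$

Let $F\subset\mathcal N$ be closed and $\pi:F\to\mathcal N$ continuous. Define
$$T_\pi(z):=\{b|k:\ b\in F,\ k\ge0,\ \pi(b)|k=z|k\}.\tag{10}$$
This tree depends continuously on $z$. By closedness and continuity, its set of branches is $\pi^{-1}(z)$.

## 3. Main results and proofs

Let $\mathcal F(a):=\{f\in\mathcal F:S(f)\subset\{a\}\}$ and $\mathcal F_N:=\{f\in\mathcal F:\#S(f)\le N\}$, and put $\mathcal F_{\rm fin}:=\bigcup_N\mathcal F_N$.

**Theorem 3.1.** *For any known noise law, the least order of an estimator of $h^*$ is*

(i) *one on $\mathcal F(a)$, for each $a\in(0,1)$, and there is no strongly consistent estimator on this class;*

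(ii) *two on $\mathcal F_1$;*

(iii) *three on $\mathcal F_N$ for each $N\ge2$, and three on $\mathcal F_{\rm fin}$.*

*For every $\alpha>0$, the lower bounds remain true on the subclasses where $s_p^*=\alpha+1/p$ for all $1\le p\le\infty$ and $h^*\in\{\alpha,\infty\}$.*

*Proof.* For the upper bounds we use (3), Lemma 2.2 and Lemma 2.1(ii). Fix $t>0$ and an integer $r>t$.

On $\mathcal F(a)$, we have $h^*(f)>t$ exactly when $h_f(a)>t$. This is a $\Sigma_2^0$ condition.

On $\mathcal F_1$, the set $S_r(f)$ has at most one point, and $h_f\ge r$ elsewhere. Thus $h^*(f)>t$ exactly when
$$f\in R([0,1])\ \cup\bigcup_{t'>t,\ M}G([0,1],t',M)^c,$$
with $t'$ rational. This set is $\Sigma_3^0$.

On $\mathcal F_{\rm fin}$, we have $h^*(f)<t$ exactly when
$$f\in\bigcup_{0<t'<t,\ I}\Big(R(I)^c\cap\bigcap_MG(I,t',M)\Big),$$
with $t'$ rational and $I$ a closed rational interval. Indeed, if $h_f(x)<t'<t$, then $x\in S_r(f)$, and we choose $I$ with $I\cap S_r(f)=\{x\}$. Conversely, the displayed condition provides a point with exponent at most $t'$. This set is $\Sigma_4^0$, and the upper bounds follow.

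For the lower bounds, take $\sigma(p)=\alpha+1/p$ and give every word the label $(\alpha,0,1)$. Then $N_w=1$, so every $K_y$ is a single point. For infinite $A$, Lemma 2.3 shows that $f_A$ has profile $\sigma$, that $\#S(f_A)\le\#A'$, and that
$$h^*(f_A)=\begin{cases}\alpha,&\text{if some }y\text{ has infinitely many prefixes in }A,\\ \infty,&\text{otherwise.}\end{cases}\tag{11}$$

(i) Take $\ell_0$ small and place $J_\emptyset$ so that $K_{000\cdots}=\{a\}$. For $z\in\mathcal N$, let
$$A(z):=\{0^k1:k\ge1\}\cup\{0^k:z(k)=1\}.$$
This gives a family in $\mathcal F(a)$, and $h^*=\alpha$ exactly when $z(k)=1$ infinitely often. The set of such $z$ is a dense $G_\delta$ with dense complement. By Baire's theorem it is not $\Sigma_2^0$, so Lemma 2.1(i) excludes strong consistency.

(ii) For $z\in\mathcal N$ and $i\ge0$, put
$$c_i(n):=1+\max\{n'\le n:z(n')\le i\},\qquad\max\emptyset:=0.$$
Let $T_1(z)$ be the tree of all prefixes of the sequences
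$$u_n:=(c_1(n),\dots,c_{z(n)}(n)),\qquad n\in\mathbb N.$$

We first check continuity in $z$. Suppose that $u$ has length $i$ and last entry $c$, and is a prefix of $u_n$ with $n>c$. Then $z(n')>i$ for $c\le n'\le n$, so $u$ is already a prefix of $u_c$. Hence membership of $u$ in $T_1(z)$ depends only on $z(1),\dots,z(c)$.

If $z\in Q$, each $c_i(n)$ is eventually constant and the length of $u_n$ tends to infinity. So $T_1(z)$ has exactly one branch, and every node has finitely many children.

If instead $\liminf z(n)=i<\infty$, then for large $n$ the sequence $u_n$ begins with a fixed sequence $v$ of length $i-1$, followed by $c_i(n)$, and $c_i(n)\to\infty$. So $T_1(z)$ has no branch, and $v$ is its only node with infinitely many children.

In both cases the tree is infinite, and by (9) the corresponding density lies in $\mathcal F_1$. By (11), this family satisfies
$$h^*=\alpha\iff z\in Q.\tag{12}$$
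An estimator of order one would make $Q$ or its complement $\Sigma_2^0$. In either case $Q$ would be $\Sigma_3^0$, contrary to Lemma 1.2(i).

(iii) We construct a second family with the outcomes reversed. Let $v_n$ be the increasing list of those integers $n'\in[c_{z(n)-1}(n),n]$ for which $z(n')=z(n)$. Thus $v_n$ lists the occurrences of the current value since the last smaller value. These lists, together with the empty one, form an infinite tree $T_2(z)$. It is continuous in $z$, since $v_n$ ends with $n$ and depends only on $z(1),\dots,z(n)$.

Every node other than the root has at most one child. A branch exists exactly when $\liminf z(n)<\infty$. It is then unique, since it lists the occurrences of the value $\liminf z(n)$ after the last smaller value. By (9) and (11), we obtain a family in $\mathcal F_2$ with
$$h^*=\infty\iff z\in Q.\tag{13}$$

Suppose that an estimator of order two works on both families. Apply Lemma 2.1(i) with $t=\alpha+1$. In case (<), (12) makes $Q$ a $\Sigma_3^0$ set. In case (>), (13) does the same. Both are impossible. □

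With countably many singular points, more limits do not help. The last step of the next proof is the Borel inseparability of trees with no branch from trees with one branch. It is due to Becker [2], and we include the argument.

**Theorem 3.2.** *Fix any noise law and $\alpha>0$. For $\beta\in\{\alpha,\infty\}$, let $\mathcal H_\beta$ be the set of $f\in\mathcal F$ with countable singular support, profile $\alpha+1/p$, and $h^*(f)=\beta$. If $E\subset\Omega$ is Borel and $P_f(E)\ge\gamma$ for all $f\in\mathcal H_\alpha$, then $P_f(E)\ge\gamma$ for some $f\in\mathcal H_\infty$.*

*In particular, no Borel function of $(Y_i)_{i\ge1}$ equals $h^*(f)$ almost surely for all $f\in\mathcal H_\alpha\cup\mathcal H_\infty$.*

*Proof.* Keep the labels $(\alpha,0,1)$. Let $\mathcal T$ be the compact space of trees that contain all sequences of length one. By (9) and (11), the density $f_{A_T}$ lies in $\mathcal H_\alpha$ if $T\in\mathcal T$ has exactly one branch, and in $\mathcal H_\infty$ if it has none.

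By Lemma 2.1(iii), the set $\mathcal B:=\{T\in\mathcal T:P_{f_{A_T}}(E)\ge\gamma\}$ is $\Sigma_\xi^0$ for some countable $\xi$. If the first claim fails, $\mathcal B$ contains all trees of the first kind and none of the second.

Let $B\subset\mathcal N$ be any Borel set. Write $B=\pi(F)$ as in Lemma 1.2(iii), and add the sequences of length at most one to the tree (10). The resulting tree has one branch if $z\in B$, and none otherwise. So $B$ is a continuous preimage of $\mathcal B$, and hence is $\Sigma_\xi^0$. This contradicts Lemma 1.2(ii).

For the last claim, let $E$ be the event that the function equals $\alpha$, and take $\gamma=1$. □

We now allow arbitrary singular sets and an arbitrary profile. A function $d$ is *upper semianalytic* if $\{d>t\}$ is analytic for every real $t$.

**Theorem 3.3.** *Let $\sigma$ be a profile and let $d:\mathcal N\times(0,\infty)\to\{-\infty\}\cup[0,1]$. The following are equivalent.*

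(i) *There is a family $(f_z)_{z\in\mathcal N}$ in $\mathcal F$ with $s_p^*(f_z)=\sigma(p)$ and $d_{f_z}(h)=d(z,h)$ for all $z$, all $1\le p\le\infty$ and all $0<h<\infty$.*

(ii) *The function $d$ is upper semianalytic, and $d(z,h)\le L_\sigma(h)$ for all $z$ and $h$.*

*The family can be chosen continuous in the uniform norm.*

*Proof.* Assume (i). The inequality follows from Lemma 1.1. By (3) and Lemma 2.2, the set
$$B:=\{(z,h,x)\in\mathcal N\times(0,\infty)\times[0,1]:h_{f_z}(x)=h\}$$
is Borel. For $t<0$, the set $\{d>t\}$ is its projection.

For $t\ge0$ we use Frostman's lemma [15, Theorem 8.8]. It says that the section $B_{z,h}$ has dimension greater than $t$ exactly when there are a rational $t'>t$, an integer $M$ and $\mu\in\mathcal P$ such that $\mu(B_{z,h})>0$ and $\mu(I)\le M|I|^{t'}$ for all rational intervals $I$. These conditions are Borel in $(z,h,\mu)$, by the monotone class theorem. Projecting proves (ii).

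Assume (ii). We first show that every pair $(h,t)$ with $0\le t\le L_\sigma(h)$ extends to an admissible triple. By continuity at $p=\infty$, condition (4) is equivalent to
$$\lambda(\eta(p)-1)\le hp-t\qquad(1\le p<\infty).\tag{14}$$
The function $\eta$ is continuous and concave, with slopes at least $\sigma(\infty)$. If $\eta(1)\ge1$, the definition of $L_\sigma$ gives (14) with $\lambda=1$.

Otherwise, let $p_c>1$ solve $\eta(p_c)=1$, and let $\kappa>0$ be the right derivative of $\eta$ at $p_c$. Then $t\le hp_c$, and $\eta(p)-1\le\kappa(p-p_c)$ for all $p$. If $h\ge\kappa$, then $\lambda=h/\kappa$ works. If $h<\kappa$, take $\lambda=1$. For $p>p_c$, (14) follows from the definition of $L_\sigma$. For $p\le p_c$, it follows from $\kappa(p-p_c)\le h(p-p_c)\le hp-t$.

Next we fix the profile. Taking supporting lines at a dense set of values of $1/p$, write
$$\sigma(p)=\inf_{i\in\mathbb N}\Big(\alpha_i+\frac{1-\rho_i}{p}\Big),\qquad0\le\rho_i\le1.$$
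The triples $(\alpha_i,\rho_i,1)$ are admissible. Use each of them infinitely often to label the words of $A_0:=\{1^k0:k\ge1\}$. By Lemma 2.3(ii), $f_A$ has profile exactly $\sigma$ whenever $A\supset A_0$. No binary sequence has two prefixes in $A_0$, and no word of $A_0$ has the form $e(u)$.

Finally we fix the spectrum. The set
$$\Lambda:=\{(z,h,t):0\le t\le d(z,h)\}$$
is analytic, because $t\le d(z,h)$ means that every rational $t'$ satisfies $t'\ge t$ or $d(z,h)>t'$. If $\Lambda$ is empty, put $t_w=1$ outside $A_0$ and take $f_z=f_{A_0}$. Otherwise, let
$$b\mapsto(\pi(b),h(b),t(b))$$
be a continuous map from $\mathcal N$ onto $\Lambda$. For each nonempty finite sequence $u$, put $b_u:=(u,1,1,\dots)$, and label $e(u)$ by an admissible triple extending $(h(b_u),t(b_u))$. Put $t_w=1$ for all remaining words. None of these choices depends on $z$.

Let $f_z:=f_{A(z)}$, where $A(z):=A_0\cup A_{T_\pi(z)}$. This family is continuous in the uniform norm and has profile $\sigma$. For every $b\in\mathcal N$, the points $b_{b|k}$ converge to $b$. Hence (7) gives, for finite $h$,
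$$\{x:h_{f_z}(x)=h\}=\bigcup\{K_{e(b)}:\pi(b)=z,\ h(b)=h\}.$$
For the same reason, $\liminf_kt_{e(b)|k}=t(b)$. The union is empty exactly when $d(z,h)=-\infty$. Otherwise, Lemma 2.3(iv) shows that its dimension is
$$\sup\{t(b):\pi(b)=z,\ h(b)=h\}=d(z,h).\qquad\square$$

Taking $d$ independent of $z$ gives the following description.

**Corollary 3.1.** *Let $\sigma$ be a profile. A function $d:(0,\infty)\to\{-\infty\}\cup[0,1]$ is the spectrum of some $f\in\mathcal F$ with profile $\sigma$ if and only if it is upper semianalytic and $d\le L_\sigma$.*

Estimating the parameters $s_p^*$ yields the upper bound $L_\sigma$ for the spectrum. In the worst case, no other use of the data does better.

**Corollary 3.2.** *Fix any noise law, a profile $\sigma$, a finite $h\ge\sigma(\infty)$ and $0<\gamma\le1$. Let $U$ be a Borel function of $(Y_i)_{i\ge1}$ such that*
$$P_f\{U\ge d_f(h)\}\ge\gamma$$
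*for every $f\in\mathcal F$ with profile $\sigma$. Then there is $f\in\mathcal F$ with profile $\sigma$ such that $h_f(x)=\infty$ for every $x$, and yet*
$$P_f\{U\ge L_\sigma(h)\}\ge\gamma.$$

*Proof.* Let $W\subset\mathcal N$ be analytic but not Borel. Apply Theorem 3.3 with $d(z,\cdot)=L_\sigma$ for $z\in W$ and $d(z,\cdot)=-\infty$ otherwise. By Lemma 2.1(iii), the set
$$\{z:P_{f_z}\{U\ge L_\sigma(h)\}\ge\gamma\}$$
is Borel. It contains $W$, so it also contains some $z\notin W$. The density $f_z$ has no finite positive exponent, and $h_{f_z}\ge\sigma(\infty)>0$. □

*Remark 3.1.* Requiring statistics to be Borel loses nothing. Every finite sample has a density, so a Lebesgue measurable statistic agrees with a Borel one outside a set that is null for all $P_f$. Thus Theorem 3.2 and Corollary 3.2 cover everything obtained from measurable statistics by countably many lower, upper or ordinary limits.

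For $\alpha=m$, the densities in Theorem 3.1(ii) have one singular point and the profile $m+1/p$ of a jump in the $m$-th derivative. Unlike the densities of [19, Corollary 3.2], they are not smooth up to that point from each side. Without that hypothesis, the order of the singularity cannot be estimated even pseudo-consistently, by any method and even without noise.

Two questions are not settled here. We have not found the exact order for infinite singular supports of a given Cantor–Bendixson rank. Also, Theorem 3.3 allows the exponent $\infty$ on a large set, so it does not describe the spectra of functions whose exponents are finite everywhere.
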